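\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{A direct proof of posterior consistency in linear models\\ under shrinkage priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Armagan, Dunson, Lee, Bajwa and Strawn on strong posterior consistency in linear models of growing dimension. The proof applies the triangle inequality at the least squares estimator and uses no tests. It requires less prior mass than the original and attains the best possible constant in the exponent. The known consequences for shrinkage priors follow from one further estimate.
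\end{abstract}

\section{Introduction}

Suppose that $y_n=X_n\beta_n^0+\varepsilon_n$, where $X_n$ is a fixed $n\times p_n$ matrix, $\varepsilon_n\sim\mathrm{N}(0,\sigma^2I_n)$ and $\sigma^2$ is known. Write $\mathcal{A}_n$ for the support of $\beta_n^0$ and $q_n$ for its size. Given a prior distribution $\Pi_n$ on $\mathbb{R}^{p_n}$, the posterior is called strongly consistent if, for every $\epsilon>0$, the set
\[
\mathcal{B}_n=\{\beta_n:\|\beta_n-\beta_n^0\|>\epsilon\}
\]
satisfies $\Pi_n(\mathcal{B}_n\mid y_n)\to0$ almost surely. The norm is Euclidean, and the errors for different sample sizes may have any joint distribution.

\citet[Theorem 1]{armagan} showed that, for well-conditioned designs with $p_n=o(n)$, strong consistency follows from a lower bound on the prior mass of a small ball around $\beta_n^0$. Their criterion has since been applied to further shrinkage priors \citep{zhang,deiorio,aguilar} and extended to multivariate responses \citep{bai}. Their proof follows \citet{schwartz}. It constructs a test from the least squares estimator, bounds both of its error probabilities, and uses it to split the posterior probability into two terms. The numerator in Bayes' formula is then controlled in expectation, and the denominator on a separate event involving the whole error vector. The Borel--Cantelli lemma is applied three times.

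An older approach, which goes back to \citet{wald}, compares the likelihood far from the truth directly with the likelihood near it. Bayesian versions for a fixed parameter space and a fixed prior can be found in \citet[\S1.3]{ghosh} and \citet[Theorems 2 and 3]{miller}. In growing dimension, \citet{bontemps} centers the posterior at the least squares estimator to obtain asymptotic normality under locally flat priors. \citet[\S2.1]{song} observe informally that, when $p_n=o(n)$, the coefficient vectors that overfit lie near the truth, so that only the local behavior of the prior should matter.

Our contribution is to show that the Wald comparison, made at the least squares estimator, proves the whole theorem of \citet{armagan} in a few lines. The ingredients are classical, but we have not seen the theorem proved in this way. A single random quantity, the error of the least squares fit, controls both the numerator and the denominator. Once that error is known to vanish, the argument is deterministic.

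\section{Prior Mass Conditions for Posterior Consistency}

The assumptions, and their numbering, are those of \citet{armagan}:
\begin{enumerate}
\item[(A1)] $p_n=o(n)$;
\item[(A2)] the extreme singular values $\Lambda_{n\min}$ and $\Lambda_{n\max}$ of $X_n$ satisfy
\[
0<\Lambda_{\min}<\liminf_{n\to\infty}\Lambda_{n\min}/\sqrt n\le\limsup_{n\to\infty}\Lambda_{n\max}/\sqrt n<\Lambda_{\max}<\infty;
\]
\item[(A3)] $|\beta_{nj}^0|\le M$ for all $n$ and $j$, where $M<\infty$;
\item[(A4)] $q_n=o\{n^{1-\rho/2}/(\sqrt{p_n}\log n)\}$, where $\rho\in(0,2)$;
\item[(A5)] $q_n=o(n/\log n)$.
\end{enumerate}
The main result uses only the first two.

\begin{theorem}\label{main}
Assume (A1) and (A2). Let $d>0$ and $\delta_n\to0$, and suppose that the balls $\mathcal{D}_n=\{\beta_n:\|\beta_n-\beta_n^0\|<\delta_n\}$ satisfy $\Pi_n(\mathcal{D}_n)\ge\exp(-dn)$ for all large $n$. Then for every $\epsilon>0$, almost surely,
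\begin{equation}\label{rate}
\limsup_{n\to\infty}\frac1n\log\Pi_n(\mathcal{B}_n\mid y_n)\le d-\frac{\epsilon^2\Lambda_{\min}^2}{2\sigma^2}.
\end{equation}
In particular, $\Pi_n(\mathcal{B}_n\mid y_n)\to0$ almost surely if $d<\epsilon^2\Lambda_{\min}^2/(2\sigma^2)$.
\end{theorem}

The original theorem is a special case.

\begin{corollary}[Armagan et al., 2013, Theorem 1]\label{original}
Assume (A1) and (A2), and let $\epsilon>0$. Suppose there is a $\rho>0$ such that, whenever
\[
0<\Delta<\frac{\epsilon^2\Lambda_{\min}^2}{48\Lambda_{\max}^2},\qquad
0<d<\frac{\epsilon^2\Lambda_{\min}^2}{32\sigma^2}-\frac{3\Delta\Lambda_{\max}^2}{2\sigma^2},
\]
we have $\Pi_n(\beta_n:\|\beta_n-\beta_n^0\|<\Delta/n^{\rho/2})>\exp(-dn)$ for all large $n$. Then $\Pi_n(\mathcal{B}_n\mid y_n)\to0$ almost surely.
\end{corollary}

The rest of this section recovers the applications in Theorems 2--5 of \citet{armagan}. Each of their priors has the form $\beta_{nj}=s_nZ_j$ with $s_n>0$, where the $Z_j$ are independent with a fixed density $g$. They can therefore be treated together.

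\begin{lemma}\label{scale}
Assume (A1)--(A3). Let $g$ be positive, symmetric and nonincreasing on $(0,\infty)$, with finite variance. The posterior is strongly consistent if
\begin{equation}\label{cond}
p_ns_n^2\to0,\qquad q_n\log\{2g(1+M/s_n)\}=o(n).
\end{equation}
\end{lemma}

\subsection{Laplace Prior}

\begin{theorem}\label{laplace}
Let $g(x)=\exp(-|x|)/2$ and $s_n=C/(\sqrt{p_n}\,n^{\rho/2}\log n)$ with $C>0$. If (A1)--(A4) hold, then the posterior is strongly consistent.
\end{theorem}

\subsection{Polynomial-tailed Priors}

The other three families are as follows, with $C>0$ and $\rho>0$ arbitrary.
\begin{enumerate}
\item[(i)] Student's $t$: $g(x)\propto(1+x^2/d_0)^{-(d_0+1)/2}$ with $d_0>2$, and $s_n=C/(\sqrt{p_n}\,n^{\rho/2}\log n)$.
\item[(ii)] Generalized double Pareto: $g(x)\propto(1+|x|)^{-(\alpha+1)}$ with $\alpha>2$, and $s_n$ as in (i).
\item[(iii)] Horseshoe-like: $g$ is the mixture of $\mathrm{N}(0,\tau)$ densities with mixing density $h(\tau)\propto\tau^{a_0-1}(1+\tau)^{-(a_0+b_0)}$, where $a_0>0$ and $b_0>1$, and $s_n^2=C/(p_nn^{\rho}\log n)$.
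\end{enumerate}
In the notation of \citet{armagan}, $s_n=\eta_n$ in (ii) and $s_n^2=\xi_n$ in (iii).

\begin{theorem}\label{poly}
If (A1)--(A3) and (A5) hold, then the posterior is strongly consistent for each of the priors (i)--(iii).
\end{theorem}

\section{Final Remarks}

For a given $\epsilon$, the threshold $\epsilon^2\Lambda_{\min}^2/(2\sigma^2)$ in Theorem~\ref{main} cannot be raised. If $d$ exceeds it, choose $\lambda\in(\Lambda_{\min},\Lambda_{\max})$ and $b>\epsilon$ with $\lambda^2b^2<2\sigma^2d$. Take $p_n=1$, $X_n=(\lambda,\ldots,\lambda)^\T$ and $\beta_n^0=0$, and let the prior put mass $\exp(-dn)$ at $0$ and the rest at $b$. The log posterior odds of $b$ against $0$ are
\[
\log\{\exp(dn)-1\}+n(2\lambda b\bar y_n-\lambda^2b^2)/(2\sigma^2),
\]
where the sample mean $\bar y_n\sim\mathrm{N}(0,\sigma^2/n)$ tends to zero almost surely. The odds therefore tend to infinity, and $\Pi_n(\mathcal{B}_n\mid y_n)\to1$ almost surely.

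The proof of Theorem~\ref{main} depends on the consistency of least squares, so it does not reach the case $p_n>n$. There \citet{strawn} use tests built from a sparse estimator, and also control the prior mass of vectors that are far from sparse.

\section{Technical Details}

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\|u\|_n=\|X_nu\|/\sqrt n$. For large $n$, the assumptions give $\Lambda_{\min}\|u\|\le\|u\|_n\le\Lambda_{\max}\|u\|$ for all $u$. Let $\hat\beta_n=(X_n^\T X_n)^{-1}X_n^\T y_n$ and $r_n=\|\hat\beta_n-\beta_n^0\|_n$. The vector $X_n(\hat\beta_n-\beta_n^0)$ is the orthogonal projection of $\varepsilon_n$ onto the column space of $X_n$, so $nr_n^2/\sigma^2\sim\chi^2_{p_n}$. Since $E\exp(\chi_p^2/4)=2^{p/2}$, Markov's inequality gives, for each $t>0$,
\[
\pr(r_n>t)\le2^{p_n/2}\exp\{-nt^2/(4\sigma^2)\}.
\]
This is summable by (A1), so $r_n\to0$ almost surely by the Borel--Cantelli lemma.

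By Pythagoras' theorem, $\|y_n-X_n\beta_n\|^2=\|y_n-X_n\hat\beta_n\|^2+n\|\beta_n-\hat\beta_n\|_n^2$, so the likelihood is proportional to $L_n(\beta_n)=\exp\{-n\|\beta_n-\hat\beta_n\|_n^2/(2\sigma^2)\}$. By the triangle inequality, $\|\beta_n-\hat\beta_n\|_n$ is at least $\Lambda_{\min}\epsilon-r_n$ on $\mathcal{B}_n$ and at most $\Lambda_{\max}\delta_n+r_n$ on $\mathcal{D}_n$. Hence, once $n$ is large and $r_n<\Lambda_{\min}\epsilon$,
\[
\Pi_n(\mathcal{B}_n\mid y_n)
\le\frac{\int_{\mathcal{B}_n}L_n\,\mathrm{d}\Pi_n}{\int_{\mathcal{D}_n}L_n\,\mathrm{d}\Pi_n}
\le\frac{\exp\{-n(\Lambda_{\min}\epsilon-r_n)^2/(2\sigma^2)\}}{\exp(-dn)\exp\{-n(\Lambda_{\max}\delta_n+r_n)^2/(2\sigma^2)\}}.
\]
Take logarithms and divide by $n$. As $r_n\to0$ and $\delta_n\to0$, we obtain (\ref{rate}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{original}]
The bound on $\Delta$ makes the range of $d$ nonempty. Fix any one admissible pair $(\Delta,d)$ and apply Theorem~\ref{main} with $\delta_n=\Delta/n^{\rho/2}$, noting that $d<\epsilon^2\Lambda_{\min}^2/(32\sigma^2)$.
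\end{proof}

\begin{proof}[Proof of Lemma~\ref{scale}]
As in \citet{armagan}, we separate the coordinates in $\mathcal{A}_n$ from the others and apply Markov's inequality to the latter. If $v$ is the variance of $g$, this shows that $\sum_{j\notin\mathcal{A}_n}\beta_{nj}^2<2vp_ns_n^2$ with prior probability at least $1/2$. For $j\in\mathcal{A}_n$, the event $|\beta_{nj}-\beta_{nj}^0|\le s_n$ says that $Z_j$ lies in a certain interval of length $2$ inside $[-1-M/s_n,\,1+M/s_n]$. Its probability is thus at least $2g(1+M/s_n)$.

These $q_n+1$ events are independent, and together they imply that $\beta_n\in\mathcal{D}_n$ with $\delta_n^2=(1+2v)p_ns_n^2$. By (\ref{cond}), $\delta_n\to0$ and
\[
\Pi_n(\mathcal{D}_n)\ge\tfrac12\{2g(1+M/s_n)\}^{q_n}=\exp\{-o(n)\}.
\]
Theorem~\ref{main} therefore applies with every $d>0$, which covers every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{laplace}]
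We have $p_ns_n^2=C^2/\{n^\rho(\log n)^2\}\to0$ and $-q_n\log\{2g(1+M/s_n)\}=q_n+Mq_n/s_n$. The first term is $o(n)$ by (A1) and the second by (A4), so Lemma~\ref{scale} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{poly}]
In each case $p_ns_n^2\to0$, and $g$ is positive, symmetric and nonincreasing on $(0,\infty)$. The variances are $d_0/(d_0-2)$, $2/\{(\alpha-1)(\alpha-2)\}$ and $a_0/(b_0-1)$, respectively.

Moreover, there are constants $c,k>0$ such that $g(x)\ge cx^{-k}$ for $x\ge1$. For (i) and (ii) this is read off from the density. For (iii), there is a $c_1>0$ with $h(\tau)\ge c_1\tau^{-b_0-1}$ for $\tau\ge1$, so
\[
g(x)\ge\int_{x^2}^{2x^2}\frac{\exp\{-x^2/(2\tau)\}}{(2\pi\tau)^{1/2}}\,h(\tau)\,\mathrm{d}\tau
\ge x^2\,\frac{\exp(-1/2)}{(4\pi x^2)^{1/2}}\,c_1(2x^2)^{-b_0-1}=cx^{-2b_0-1}.
\]
By (A1), $1/s_n$ grows at most polynomially in $n$. Hence $\log\{2g(1+M/s_n)\}=O(\log n)$, and (A5) gives the second condition in (\ref{cond}). The result follows from Lemma~\ref{scale}.
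\end{proof}

\end{document}
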